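# Selectivity Does Not Replace Complex Parameterizations: Exponential Training Time for Deep Real State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A real diagonal state space model (SSM) needs exponentially large parameters to express oscillations that a complex one expresses easily. The real SSMs used in practice, such as Mamba, are selective, nonlinear and deep, and this result does not apply to them. Ran-Milo et al. hypothesized that selectivity closes the gap when the input is rich in frequencies. We prove that the gap in learnability persists, even on white noise. Firstly, we show that on i.i.d. input, a real selective network of any fixed depth and moderate weights has exponentially small correlation with every long-range oscillatory filter, whatever its state dimension and time scales. Secondly, we deduce that stable gradient descent makes essentially no progress for $\exp(t^{\Omega(1)})$ iterations on such filters at lag $t$. From a zero readout the bound becomes $\exp(t/\mathrm{polylog}\,t)$. The first bound also holds for exact copying with delay $t$, on bits whose distribution is within $o(1)$ of uniform in total variation. Yet two Mamba blocks express this copy mapping with weights of size $O(t^2)$, and a complex SSM learns each of these tasks to loss $\epsilon$ in $O(\log(1/\epsilon))$ iterations.

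## 1 Introduction

*Structured state space models* (*SSMs*) are linear recurrences, usually diagonal, that serve as the memory of many sequence architectures. S4 [3] uses complex recurrences. Mamba [2] uses real ones and makes them *selective*, meaning that their coefficients depend on the input. Mamba-3 [11] has since brought complex recurrences back. What is lost by keeping the recurrence real?

Ran-Milo et al. [1] answered this for a single SSM without selectivity. To approximate a copy, random or oscillatory mapping up to time $t$, a real SSM needs dimension or parameter magnitude exponential in $t$, and so cannot learn the mapping in practice. They left selectivity open and proposed a hypothesis: selectivity lets a real SSM import frequencies from its input, so that on input with a rich, white spectrum it enjoys the benefits of a complex SSM. This would explain the conjecture of [2] that real parameterizations suffice for discrete data.

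The argument of [1] cannot settle the matter. It infers slow training from the absence of small solutions, and with selectivity and depth small solutions exist (Proposition 1). A lower bound must show that training fails to find them. We prove such a bound in two steps.

Our first contribution is structural. For a real selective network on i.i.d. tokens, consider the correlation between the output and the token $k$ steps earlier. We prove that this function of $k$ cannot oscillate. Its component at frequency $\theta$ over a window of $m$ lags is of order $\exp(-\Omega(\theta^2m/K))$, where for fixed depth $K$ is polynomial in the width, the weight norm and the logarithm of the sequence length. State dimension and decay rates are unrestricted, and the gates may be sharp enough to store a token for the whole sequence. The proof changes lags by inserting independent tokens, and controls the effect of the insertions through a random restriction lemma for selective recurrences.

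Our second contribution is a separation in training time. On the resulting plateau of the loss, the parameters move only on the order of the square root of the logarithm of the time horizon. This gives exponential lower bounds for training all parameters of a deep Mamba network, from every moderate initialization. The hard tasks include a windowed oscillation, vanishing perturbations of the copy and random mappings, and the exact copy mapping on nearly uniform bits. Gradient descent on a complex SSM solves all of them at a rate independent of $t$. Read as a statement about learning, the hypothesis of [1] is therefore false.

## 2 Preliminaries

### 2.1 Notations

An input is a finite word of real tokens $u(1),u(2),\dots$. An impulse response $h$ is indexed by the lag $k\ge0$, so its output at time $T$ is $\sum_k h(k)u(T-k)$. We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$, and $\odot$ for the entrywise product. For $\varepsilon\in\{0,1\}^m$, $|\varepsilon|$ is the number of ones.

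### 2.2 Real Selective Networks

**Definition 1.** A *real selective network* of depth $L\ge1$, width $d$ and window $w$ is defined as follows. The embedding $e(s)\in\mathbb R^d$ is a measurable function of $u(s)$ and the parity of $s$. The *context* of layer $l\in[L+1]$ at time $s$ is
$$Z^l(s)=\big(e(s'),o^1(s'),\dots,o^{l-1}(s')\big)_{s-w<s'\le s},$$
with zeros for $s'\le0$. Layer $l\le L$ has states $x_{cj}$, for channels $c\in[d]$ and $j\in[n]$. They start at zero and obey
$$x_{cj}(s)=a_{cj}(s)\,x_{cj}(s-1)+(1-a_{cj}(s))\,v_{cj}(Z^l(s)),\qquad a_{cj}(s)=\exp\!\big(-\lambda_{cj}e^{p_c(Z^l(s))}\big). \tag{1}$$
The layer outputs $o^l_c(s)=\sum_j\omega_{cj}x_{cj}(s)$. Each layer has its own real functions $v_{cj},p_c$, rates $\lambda_{cj}\ge0$ and real coefficients $\omega_{cj}$. The output $y$ is a real function $f$ of $Z^{L+1}$ at the last position.

The network has *gain* $\Gamma\ge1$ if two conditions hold:

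1. $\sum_j|\omega_{cj}|\le\Gamma$ for every channel.
2. Around every context that occurs on some input, each of $v_{cj},p_c,f$ extends holomorphically to the polydisc of radius $1/\Gamma$, where its modulus is at most $\Gamma$.

The gain does not restrict $n$ or the rates. It lets the step size $e^{p_c}$ vary by a factor of $e^{2\Gamma}$, so logarithmic gain already permits a gate that resets on one token and holds on all others. Negative eigenvalues are treated in Appendix A.2.

Our concrete example is a *Mamba network* with $L$ blocks, width $d$ and state dimension $n$. It embeds a token as $e_0+u(s)e_1\in\mathbb R^d$. Let $\mathcal N(z)=z/\sqrt{\epsilon_0+\|z\|_2^2/d}$ with $\epsilon_0>0$. A block maps a series $z$ to a series $z'$ through
$$\begin{aligned}
v(s)&=\mathrm{SiLU}\Big(b+\sum\nolimits_{0\le k<w_0}U_k\,\mathcal N(z(s-k))\Big), &\Delta(s)&=\mathrm{softplus}(U_\Delta v(s)+\beta),\\
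x_{cj}(s)&=a_{cj}(s)x_{cj}(s-1)+(1-a_{cj}(s))(U_Bv(s))_j\,v_c(s), & a_{cj}(s)&=e^{-\lambda_{cj}\Delta_c(s)},\\
z'(s)&=z(s)+U_O\big(o(s)\odot\mathrm{SiLU}(b'+U_G\,\mathcal N(z(s)))\big), & o_c(s)&=\sum\nolimits_j(U_Cv(s))_jx_{cj}(s)+D_cv_c(s).
\end{aligned}$$
The output at time $T$ is $y=\gamma\langle r,\Phi\rangle$. Here $\gamma\ge1$ is a fixed multiplier, $r$ is the *readout*, and $\Phi$ is $\mathcal N$ applied to the output of the last block, optionally concatenated with the states.

The *weights* are all parameters other than $\lambda$ and $\beta$, and their *norm* is the Euclidean one. The rates $\lambda\ge0$ may be given any differentiable parameterization. Our input factor is $1-a$, whereas the reference implementation of [2] uses $\Delta$; see Appendix A.1.

For Mamba networks we assume bounded tokens, and treat their bound, $L$, $w_0$ and $\epsilon_0$ as constants. If the weights have norm at most $R\ge1$, then $y/\gamma$ is the output of a real selective network of gain $(2dR)^{O(1)}$ (Lemma 4).

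### 2.3 Training

Let $\ell(\Theta)$ be a population loss, where $\Theta$ holds all trained parameters. Let $\ell_*$ be the loss of the zero predictor.

**Definition 2.** A sequence $\Theta_0,\Theta_1,\dots$ is a *stable descent* if, for some step sizes $\eta_i\in(0,1]$,
$$r_{i+1}=r_i-\eta_i\nabla_r\ell(\Theta_i),\qquad \ell(\Theta_{i+1})\le\ell(\Theta_i)-\frac{\|\Theta_{i+1}-\Theta_i\|_2^2}{2\eta_i}.$$

Gradient descent is a stable descent whenever $\eta_i\le1$ and the curvature along the step is at most $1/\eta_i$. This parallels the regularity conditions in [1]. It remains a stable descent if parameters other than $r$ receive smaller learning rates or are frozen.

## 3 Theoretical Analysis

### 3.1 Selectivity Does Not Import Frequencies from White Input

For a real selective network and a horizon $T\ge2$, put
$$Q=144(L+1)\,w\,d\,\Gamma^4,\qquad K=2w\,\big(Q^{L+2}\ln(2T)\big)^L. \tag{2}$$
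Lemma 1 concerns an arbitrary word with $m$ optional edits. It says that the output is nearly uncorrelated with every oscillating function of the number of edits made.

**Lemma 1.** *Let $P$ be a word. For $i\in[m]$, let $S_i^0,S_i^1$ be nonempty words with the same last token and with lengths of equal parity. Let $y(\varepsilon)$ be the output of the network on $PS_1^{\varepsilon_1}\cdots S_m^{\varepsilon_m}$, and suppose all these inputs have length at most $2T$. Then, for uniform $\varepsilon\in\{0,1\}^m$ and $|\theta|\le\pi$,*
$$\big|\mathbb E\,[y(\varepsilon)e^{\mathrm i\theta|\varepsilon|}]\big|\le(L+2)\,\Gamma\exp\Big(-\frac{\theta^2m}{20K}\Big).$$

*Proof sketch (proof in Appendix B.1).* An edit changes a state in proportion to the sum of the step sizes in the edited stretch. If the fixed text that follows has a much larger sum, the remaining effect is small at every decay rate. These sums take few orders of magnitude. Hence, in a large group of edits, revealing all bits but a suitable one creates this situation in every channel. Repeating this for each layer leaves $m/K$ free bits, in which the mixed forward differences of $y$ have a bounded sum. ∎

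Now let the tokens be i.i.d. with $\mathbb E|u(s)|\le1$, and let $y$ be the output at time $T$. Define the *linear response*
$$\rho(k)=\mathbb E\,[y\,u(T-k)].$$
For centered tokens of unit variance, this is the impulse response of the best linear approximation to the network. For even $m\ge2$ define the bell-shaped window
$$W_m(j)=\binom{m}{m/2+j}^2\Big/\binom{m}{m/2}^2,$$
which vanishes for $|j|>m/2$.

**Theorem 1.** *If $2m\le k\le T-1-2m$ and $|\theta|\le\pi$, then*
$$\Big|\sum_jW_m(j)\,e^{\mathrm i\theta j}\rho(k+2j)\Big|\le2m(L+2)\,\Gamma\exp\Big(-\frac{\theta^2m}{80K}\Big).$$

*Proof sketch (proof in Appendix B.2).* Inserting two independent tokens after a marked token increases its lag by two and leaves the word i.i.d. Insertions before the marked token compensate for the change in length. A Fourier integral then reduces the sum to Lemma 1. ∎

At $\theta=\pi$ the left-hand side is an alternating sum over odd or even lags, like the forward differences bounded in [1, Theorem 2]. The smoothness found there thus survives selectivity, nonlinearity and depth.

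### 3.2 Separation in Practical Learnability

From here on, $t$ is a large multiple of four, $T=4t$ and $m=t/2$. The *wave packet* $h_{k,\theta}$ takes the value $W_m(j)e^{\mathrm i\theta j}$ at lag $k+2j$, and is zero at lags of the other parity.

**Definition 3.** A real impulse response $h$ with $\|h\|_2\le1$ is *$\theta_0$-high-pass* if $h=\int h_{k,\theta}\,d\nu(k,\theta)$ for a complex measure $\nu$ on $\{t,\dots,2t\}\times\{\theta_0\le|\theta|\le\pi\}$ of total variation at most $t$.

**Special cases.** Each of the three mappings studied in [1] has a high-pass counterpart.

- *Oscillatory.* The normalized packet $h_{t,\pi}$ is the pattern $+1,0,-1,0,\dots$ under a bell-shaped window.
- *Copy.* Let $h^\sharp=\frac1{2\pi}\int_{\theta_0\le|\theta|\le\pi}h_{t,\theta}\,d\theta$. Then
$$h^\sharp(t+2j)=\mathbb 1[j=0]-q(j),\qquad q(j)=W_m(j)\frac{\sin(\theta_0j)}{\pi j},\quad q(0)=\frac{\theta_0}{\pi}. \tag{3}$$
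Since $W_m\le1$, Parseval's identity gives $\|h^\sharp\|_2\le1$ and $\sum_jq(j)^2\le\theta_0/\pi$. For $\theta_0=o(1)$, therefore, $h^\sharp$ is within $o(1)$ of the $t$ step delay.
- *Random.* Take an impulse response with independent centered entries on lags $t,\dots,2t$, and replace each delay by the corresponding shift of $h^\sharp$. The expected squared change is at most $\theta_0/\pi$ times the expected squared norm.

We consider two tasks.

**Filtering task.** The tokens are i.i.d., centered and of unit variance. The label is $g=\sum_kh(k)u(T-k)$, where $h$ is $\theta_0$-high-pass and $\theta_0\ge t^{-1/4}$. The loss is $\mathbb E(y-g)^2$.

**Copy task.** The tokens are $\pm1$ and the label is exactly $g=u(T-t)$. The loss is $\mathbb E(y-g)^2$ or the logistic loss $\mathbb E\ln(1+e^{-gy})$. To define the input distribution, take $\theta_0=t^{-1/4}$ in (3) and set
$$\xi=\frac1{1-q(0)}\sum_{j\ne0}q(j)\,u(T-t-2j),\qquad \mu_t(u)=2^{-T}\big(1-u(T-t)\,\psi\big), \tag{4}$$
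where $\psi$ is $\xi$ clipped to $[-\frac12,\frac12]$. As $\psi$ does not depend on $u(T-t)$, $\mu_t$ is a probability distribution. Its density with respect to the uniform distribution lies in $[\frac12,\frac32]$. Under the uniform distribution $\mathbb E\xi^2\le t^{-1/4}$, so the total variation distance between the two is at most $t^{-1/8}$.

#### 3.2.1 Real Selective Networks Have Small Solutions

**Proposition 1.** *For fixed $L\ge2$ and $d\ge4$, there is a Mamba network with weights of norm $O(t^2)$ such that $|y-u(T-t)|\le e^{-\Omega(t)}$ for all $u\in\{\pm1\}^T$.*

*Proof sketch (proof in Appendix B.3).* The first block computes a clock. The second overwrites its state until time $T-t$ and then holds it. ∎

This network has vanishing loss on the copy task, after multiplying $r$ by $t$ in the logistic case. It also has vanishing loss on the filtering task with uniform bits, $h=h^\sharp$ and $\theta_0=o(1)$.

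#### 3.2.2 Training Does Not Find Them

Our main result follows.

**Theorem 2.** *There is a constant $\kappa>0$ such that the following holds for all large $t$. Consider any stable descent on a Mamba network with any state dimension, any initial $\lambda$ and $\beta$, and $\gamma\le\exp(t^\kappa)$.*

*(a) On either task, if the width, the initial weight norm and the initial loss are at most $t^\kappa$, then*
$$\ell(\Theta_i)\ge\ell_*-\exp(-t^\kappa)\qquad\text{for all } i\le\exp(t^\kappa).$$

*(b) On the filtering task, suppose the width and the initial weight norm are bounded by a constant, and $r_0=0$. Then, for a constant $\kappa'>0$,*
$$\ell(\Theta_i)\ge\ell_*-\exp\Big(-\frac{\kappa'\theta_0^2\,t}{(\ln t)^L}\Big)\qquad\text{for all } i\le\exp\Big(\frac{\kappa'\theta_0^2\,t}{(\ln t)^L}\Big).$$

*Proof sketch (proof in Appendix B.4).* By Theorem 1, no network in a ball of polynomial radius improves on the zero predictor by more than an exponentially small $\delta$. While the loss exceeds $\ell_*$, every step shrinks the readout. The sum over time of the excess loss is therefore bounded. This limits the length of the trajectory during $1/\delta$ iterations to about $(1+\|r_0\|_2)\sqrt{\ln(1/\delta)}$, which is too short to leave the ball. ∎

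With $\theta_0=1/\ln t$, part (b) gives a nearly exponential lower bound for a mapping that tends to the copy mapping.

#### 3.2.3 Complex Parameterizations Are Learned Quickly

Consider the complex SSM of [1] with dimension $T$, parameterized by $\alpha,B,C\in\mathbb C^T$ as follows:
$$x_j(s)=e^{(-1+2\pi\mathrm ij+\alpha_j)/T}x_j(s-1)+\frac{B_j}{\sqrt T}u(s),\qquad y=\Re\sum_{j=0}^{T-1}C_jx_j(T).$$

**Proposition 2.** *Initialize $\alpha=C=0$ and $B=(200,\dots,200)$. There is an absolute constant $\eta\in(0,1/2500)$ such that, on either task with the squared loss, gradient descent on $(\alpha,B,C)$ with step size $\eta$ satisfies*
$$\ell(\Theta_i)\le\tfrac32(1-2500\eta)^i.$$
*The iterates form a stable descent with readout $C$, and the eigenvalues stay inside the unit disc.*

*Proof sketch (proof in Appendix B.5).* Near initialization, the map from $C$ to the impulse response is a small perturbation of a damped Fourier transform, so it is well conditioned. ∎

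The scaling gives the complex SSM nothing that is denied to the real network. Rewritten with an input factor of $1/T$, it has input weights of constant norm, a readout from its states, and multiplier $\gamma=T$. Theorem 2 allows all of these, as well as state dimension $T$.

## 4 Related Work

The closest work is [1], from which we take the question, the three example mappings and the use of forward differences along odd and even lags. Orvieto et al. [4] had earlier identified the poor conditioning of real recurrences for copying. Bao et al. [5] showed that depth reduces the required norms in linear SSMs, and Yu et al. [21] studied frequency bias in time-invariant SSMs. These results concern recurrences without selectivity.

For selective SSMs, there are expressiveness limits on state tracking [6, 7, 8], and limits due to memory size on copying [9] and composition [10]. They do not apply to our copy task, which a network of constant size expresses. Training dynamics have been analyzed for simplified Mamba blocks, with positive results [12]. We know of no earlier superpolynomial lower bound on the training time of deep selective SSMs for a target that they express with polynomial weights.

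Failures of gradient methods are often proved by averaging over many nearly orthogonal targets, such as parities [13]. Our targets are linear and span a space of dimension $O(t)$, so that route gives only polynomial bounds. The principle that learning requires correlation between the target and simple or initial networks appears in [14, 15].

Several of our tools are borrowed. Layer-by-layer random restriction comes from circuit complexity [16], and Lemma 1 has the same form as the correlation bounds for constant-depth circuits in [17, 18]. Bounding the length of a trajectory through its loss values is a Łojasiewicz-type argument [19]. Proposition 2 combines the Fourier construction of [1] with a standard local convergence argument [20], and is included to complete the separation.

## 5 Limitations

First, Theorem 2 concerns stable descent on the population loss. The plateau does not depend on the optimizer, but we do not rule out that sampling noise, Adam or unstable step sizes cross it. Second, the results are asymptotic. The exponent $\kappa$ deteriorates with depth, the model width must be a small power of $t$, and we report no experiments. Third, the copy task uses a slightly tilted distribution. On exactly uniform bits, exact copying retains a polynomially small low-frequency signal, and we do not know whether gradient descent can amplify it. Finally, for the reference parameterization of Mamba we obtain the full bounds from a zero readout, but only $t^{\Omega(\log t)}$ from a readout of constant norm (Appendix A.1).

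## 6 Discussion

Without selectivity, real SSMs fail to learn oscillations because solutions are exponentially large. With selectivity and depth, a small solution can exist and training can still take exponentially long, because all networks near initialization are nearly orthogonal to the target.

A white input spectrum does not help. In our proof, independence of the tokens is the source of the difficulty: inserting tokens leaves the distribution unchanged, so a moderate network cannot tell a long lag from its neighbors. This suggests restating the conjecture of [2] in terms of the target. Complex parameterizations should matter most when the dependence on the past oscillates with the lag, and offers no smooth or short-range part from which learning can begin. Our tasks show that this can occur with continuous and discrete tokens alike.

## References

[1] Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson, N. Cohen. Provable benefits of complex parameterizations for structured state space models. NeurIPS 2024. arXiv:2410.14067.

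[2] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.

[3] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. ICLR 2022.

[4] A. Orvieto, S. De, C. Gulcehre, R. Pascanu, S. Smith. Universality of linear recurrences followed by non-linear projections. ICML 2024.

[5] Z. Bao et al. The effect of depth on the expressivity of deep linear state-space models. arXiv:2506.19296.

[6] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. arXiv:2405.17394.

[7] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR 2025.

[8] M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.

[9] S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML 2024.

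[10] N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

[11] A. Lahoti et al. Mamba-3: Improved sequence modeling using state space principles. arXiv:2603.15569.

[12] M. Shandirasegaran, H. Li, S. Zhang, M. Wang, S. Zhang. A theoretical analysis of Mamba's training dynamics. arXiv:2602.12499.

[13] S. Shalev-Shwartz, O. Shamir, S. Shammah. Failures of gradient-based deep learning. ICML 2017.

[14] E. Abbe, E. Cornacchia, J. Hązła, C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. ICML 2022.

[15] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. The connection between approximation, depth separation and learnability in neural networks. COLT 2021.

[16] M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. Mathematical Systems Theory, 1984.

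[17] J. Håstad. On the correlation of parity and small-depth circuits. SIAM Journal on Computing, 2014.

[18] R. Impagliazzo, W. Matthews, R. Paturi. A satisfiability algorithm for AC⁰. SODA 2012.

[19] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization, 2005.

[20] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? ICML 2019.

[21] A. Yu et al. Tuning frequency bias of state space models. ICLR 2025.

## A Extensions of Theoretical Analysis

### A.1 The Reference Parameterization

Suppose the input factor $1-a_{cj}$ is replaced by $\Delta_c$. In (1), this multiplies $v_{cj}$ by $\Delta_c/(1-e^{-\lambda_{cj}\Delta_c})$. On the polydiscs used in Lemma 4, $\Delta_c$ is within relative distance $1/2$ of a positive number, so $\Re\Delta_c\ge|\Delta_c|/2$. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, the new factor is holomorphic there, with modulus at most $2(|\Delta_c|+1/\lambda_{cj})$. Lemma 4 therefore holds provided $R$ also bounds every $1/\lambda_{cj}$ and $\beta_c$ from above.

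Let $\ln\lambda$ be the trained parameter, and let $\lambda\ge1$ and $\beta\le0$ initially, as is customary. In a ball of radius $\varrho$ we may then take $R=e^\varrho\max\{1,R_0\}$, where $R_0$ is the initial weight norm.

If $r_0=0$, Lemma 5 needs only $\varrho=14$, so both parts of Theorem 2 hold unchanged. Suppose instead that the width, the initial weight norm and the initial loss are constants. Take $\varrho$ to be a small multiple of $\ln t$, and $\ln(1/\delta)$ a small multiple of $\varrho^2$. The proof of part (a) then gives $t^{\Omega(\log t)}$ iterations.

### A.2 Negative Eigenvalues

Suppose some states obey $x(s)=-a(s)x(s-1)+(1-a(s))v(s)$. Then $(-1)^sx(s)$ obeys (1) with input $(-1)^sv(s)$. Put these states in separate channels, add $(-1)^s$ to the embedding, and multiply by it again wherever these channels are read. The result is a real selective network whose width and gain are polynomial in the original ones. Theorems 1 and 2 therefore extend to eigenvalues of either fixed sign, with the corresponding change of constants.

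## B Deferred Proofs

### B.1 Proof of Lemma 1

#### B.1.1 Setup

A function of finitely many bits has a unique expansion $F=\sum_SF_S\prod_{i\in S}\varepsilon_i$, whose coefficients are its mixed forward differences at zero. Define
$$\|F\|=\sum_S|F_S|,\qquad \bar F=F(0),\qquad V(F)=\|F-\bar F\|.$$
Then $\|FG\|\le\|F\|\|G\|$ and $\max|F|\le\|F\|$. The *variation* $V$ is a seminorm bounded by $\|\cdot\|$, and fixing bits does not increase it.

Let $N=(L+1)wd$, which bounds the dimension of a context. Thus $Q=144N\Gamma^4$. Suppose every coordinate of a context $Z(\varepsilon)$ has variation at most $\sigma$, with $N\Gamma\sigma\le1/2$. Let $\varphi$ be one of $v_{cj},p_c,f$. By Cauchy's estimate, its Taylor coefficients of total degree $k$ at $\bar Z$ have modulus at most $\Gamma^{k+1}$. Summing the series in the norm $\|\cdot\|$ gives
$$V(\varphi(Z))\le\Gamma\big((1-\Gamma\sigma)^{-N}-1\big)\le2N\Gamma^2\sigma. \tag{5}$$

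**Lemma 2.** *Let $0<\zeta\le1/40$, $\lambda\ge0$, $a=\exp(-\lambda e^p)$ and $x'=ax+(1-a)v$. Suppose $|\bar x|,|\bar v|\le\Gamma$ and $V(p),V(v)\le\zeta/2$. Put $\mu=\lambda e^{\bar p}$ and $X(x)=\max\{V(x)-6\Gamma\zeta,0\}$. Then:*

*(i) $X(x')\le e^{-\mu/2}X(x)$;*

*(ii) if $X(x)\le30\Gamma\zeta$, then $\|x'-x\|\le5\Gamma\mu$.*

*Proof.* We have $a=e^{-\mu}\exp(-\mu(e^{p-\bar p}-1))$ and $\|e^{p-\bar p}-1\|\le\zeta$. Write $\tau=1-e^{-\mu/2}$. Using $ze^{-z}\le1-e^{-z}$,
$$\|a\|\le e^{-\mu/2},\qquad V(a)\le e^{-\mu}(e^{\mu\zeta}-1)\le\mu\zeta e^{-\mu/2}\le2\zeta\tau,\qquad \|1-a\|\le3\tau.$$
The identity
$$x'-\bar x'=a(x-\bar x)+(1-a)(v-\bar v)+(a-\bar a)(\bar x-\bar v)$$
now yields $V(x')\le(1-\tau)V(x)+6\Gamma\zeta\tau$, which gives (i).

For (ii), note that $x'-x=(1-a)(v-x)$. Here $\|1-a\|\le3\mu/2$ and $\|v-x\|\le2\Gamma+\zeta/2+36\Gamma\zeta\le3\Gamma$. ∎

Call a collection of inputs as in Lemma 1 a *family*, and call $S_i^0,S_i^1$ the *versions* of *segment* $i$. When a bit is revealed, its segment is appended to both versions of the preceding unrevealed segment, or to the prefix if there is none. The result is again a family.

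Put $\sigma_l=Q^{l-L-1}$ for $0\le l\le L$. A family is *$l$-regular* if the following hold for every segment $i$ and every channel output $o$ of layers $1,\dots,l$.

- **(R1)** The two versions end in the same $w$ tokens.
- **(R2)** With $\varepsilon_i$ fixed to either value, $o$ at each position of the segment has variation at most $\sigma_l$ in the earlier bits.
- **(R3)** At each of the last $w$ positions of the segment, counted from its end, $o$ has variation at most $\sigma_l$ in $\varepsilon_1,\dots,\varepsilon_i$ jointly.

Revealing bits preserves $l$-regularity, since every function in the new conditions is a restriction of a function in the old ones.

The versions of each segment have lengths of equal parity, so the parity of a position does not depend on the bits of earlier segments. The window of a position in segment $i$ lies within that segment and the $w$ positions preceding it. Consequently, in an $l$-regular family with $\varepsilon_i$ fixed, every coordinate of $Z^{l+1}$ at a position of segment $i$ has variation at most $\sigma_l$.

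#### B.1.2 Restricting One Layer

Let $K_0=Q^{L+2}\ln(2T)$.

**Lemma 3.** *Let $l<L$, and consider an $l$-regular family with $m'\ge K_0$ segments and independent uniform bits. Bits can be revealed so that the resulting family is $(l+1)$-regular and its bits are conditionally independent and uniform. Except with probability $\exp(-m'/(2K_0))$, at least $m'/K_0$ segments remain.*

*Proof.* Put $\zeta=4N\Gamma^2\sigma_l$, so that $36\Gamma^2\zeta=\sigma_{l+1}\le1/Q$. By (5), at each position of each version, the values of $p_c$ and $v_{cj}$ in layer $l+1$ have variation at most $\zeta/2$ in the earlier bits.

*Choosing the segments.* The *mass* of a set of positions in channel $c$ is the sum of $e^{p_c}$ over them. For any assignment of the earlier bits, the mass of a version is within a factor $e^{\zeta/2}$ of its value when those bits are zero. Let $H_{ci}$ be the larger of the latter values over the two versions of segment $i$, and call a version attaining it *heavy* for $c$.

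Since $e^{-\Gamma}\le H_{ci}\le2Te^\Gamma$, the *level* $\lfloor\ln H_{ci}\rfloor$ takes at most $\Lambda=\lfloor5\Gamma\ln(2T)\rfloor$ values. Set
$$J=\lceil16/\zeta\rceil,\qquad G=d\Lambda J+2.$$
From $J\le5Q^{L+1}/(N\Gamma^2)$ and $N\ge2d$ we get $G\le13Q^{L+1}\ln(2T)$, and hence $8G\le K_0$.

Form $\lfloor m'/G\rfloor$ disjoint groups of $G$ consecutive segments. Consider the first $G-1$ segments of a group. For each channel and level, mark the last $J$ of them that have this level, or all of them if there are fewer. At most $d\Lambda J$ segments are marked, so we can choose an unmarked one. Call it the *head* of the group, and call the later segments among the first $G-1$ its *tail*. For each channel, the tail contains $J$ segments with the same level as the head.

Reveal all bits except those of the heads. A group *succeeds* if, for each channel, at least $J/4$ of these $J$ segments take a heavy version. By Hoeffding's inequality, a group fails with probability at most $de^{-J/8}\le1/2$. Distinct groups are independent. Now reveal the heads of the failed groups as well.

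The remaining bits have not been inspected, so they are independent and uniform. There are at least $m'/(2G)\ge4m'/K_0$ groups. By Hoeffding's inequality again, at least a quarter of them succeed, except with probability $\exp(-m'/(2K_0))$.

*Bounding the variation.* Fix a state $x$ of layer $l+1$, with channel $c$ and rate $\lambda$. By (1), $|x|\le\Gamma$ always. We claim that $X(x)\le30\Gamma\zeta$ at the end of every segment of the new family. This holds at the end of the prefix, where $x$ is constant.

Suppose it holds for the value $x_{\rm in}$ just before a surviving head, whose bit is $\varepsilon_i$. Evaluate masses with the remaining free bits set to zero. Let $H$ be the larger mass of the two versions of the head, and let $M$ be the mass of its tail. Since the group succeeded,
$$\frac MH\ge\frac{J}{4e^{1+\zeta}}\ge\frac1\zeta.$$

Fix $\varepsilon_i=b$. Lemma 2(i) keeps $X\le30\Gamma\zeta$ throughout the head. By Lemma 2(ii), the value $x^{(b)}$ at its end satisfies $\|x^{(b)}-x_{\rm in}\|\le5\Gamma\lambda H$. With $\varepsilon_i$ free, the value at the end of the head is
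$$x_{\rm out}=(1-\varepsilon_i)x^{(0)}+\varepsilon_ix^{(1)}.$$
As $\|1-\varepsilon_i\|+\|\varepsilon_i\|=3$, we obtain
$$X(x_{\rm out})\le X(x_{\rm in})+15\Gamma\lambda H\le30\Gamma\zeta\,(1+\lambda M/2).$$

In the rest of the new segment, Lemma 2 applies with $\varepsilon_i$ among the free bits. At the end of the tail it gives
$$X(x)\le30\Gamma\zeta\,(1+\lambda M/2)\,e^{-\lambda M/2}\le30\Gamma\zeta.$$
By Lemma 2(i) this persists to the end of the new segment, which proves the claim.

We have thus shown $V(x)\le36\Gamma\zeta$ at every position when $\varepsilon_i$ is fixed, and at every position after the tail when it is free. The latter positions include the last $w$, because the last segment of the group follows the tail. Each channel output therefore has variation at most $36\Gamma^2\zeta=\sigma_{l+1}$ at the positions in (R2) and (R3). The lower layers retain the smaller bound $\sigma_l$. ∎

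#### B.1.3 Completing the Proof

If $m<K$, the asserted bound exceeds $\Gamma\ge|y|$. Assume then that $m\ge K=2wK_0^L$.

Split the segments into $\lfloor m/w\rfloor$ runs of $w$ and a remainder, and reveal all bits except the first of each run. The result satisfies (R1), so it is $0$-regular. It has at least $m/(2w)$ segments.

Apply Lemma 3 for $l=0,\dots,L-1$. Except with probability $Le^{-m/(2K)}$, we obtain an $L$-regular family with $m''\ge m/K$ segments. In this family (R1), (R3) and (5) give $V(y)\le2N\Gamma^2/Q\le1$, so $\|y\|\le2\Gamma$.

For each monomial in the remaining bits,
$$\Big|\mathbb E\Big[e^{\mathrm i\theta|\varepsilon|}\prod_{i\in S}\varepsilon_i\Big]\Big|=2^{-|S|}\cos(\theta/2)^{m''-|S|}\le e^{-\theta^2m''/20},$$
because $1/2$ and $\cos(\theta/2)$ are both at most $e^{-\theta^2/20}$ for $|\theta|\le\pi$. Averaging over the revealed bits bounds the expectation in the lemma by
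$$2\Gamma e^{-\theta^2m/(20K)}+L\Gamma e^{-m/(2K)}.$$
Since $\theta^2/20\le1/2$, the lemma follows. ∎

### B.2 Proof of Theorem 1

Draw an i.i.d. word consisting of a left part of length $T-1-k-m$, a marked token $u_*$, and a right part of length $k-m$. Both parts have at least $m$ tokens. In front of each of the last $m$ tokens of each part, place an optional pair of fresh independent tokens. Let $\varepsilon'$ and $\varepsilon$ be independent uniform bit vectors indicating which pairs are present on the left and on the right, respectively. The word has length at most $T+2m\le2T$.

Given the bits, the word is i.i.d. Its length is $T$ exactly when $|\varepsilon|+|\varepsilon'|=m$, and the lag of $u_*$ is $k+2(|\varepsilon|-m/2)$. With $b_j=2^{-m}\binom m{m/2+j}$, it follows that
$$\begin{aligned}
\sum_jb_j^2e^{\mathrm i\theta j}\rho(k+2j)&=\mathbb E\Big[y\,u_*\,e^{\mathrm i\theta(|\varepsilon|-m/2)}\,\mathbb 1\big[|\varepsilon|+|\varepsilon'|=m\big]\Big]\\
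&=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm im(\phi+\theta/2)}\;\mathbb E\Big[y\,u_*\,e^{\mathrm i(\theta+\phi)|\varepsilon|}e^{\mathrm i\phi|\varepsilon'|}\Big]\,d\phi .
\end{aligned}$$

For each $\phi$, one of $\theta+\phi$ and $\phi$ is at distance at least $|\theta|/2$ from $2\pi\mathbb Z$. Keep the corresponding bit vector free, and condition on the other vector and on all tokens. This gives a family as in Lemma 1: each segment is an optional pair followed by a fixed token, and the last segment extends to the end of the word.

Since $\mathbb E|u_*|\le1$, the integrand has modulus at most $(L+2)\Gamma e^{-\theta^2m/(80K)}$. Dividing by $b_0^2\ge1/(2m)$ proves the theorem. ∎

### B.3 Proof of Proposition 1

We use two blocks, four coordinates and one state per channel. Further blocks have $U_O=0$, and unused weights are zero. In both blocks, choose $b'$ so that the multiplicative SiLU gate equals one. Embed the token as $(1,u(s),0,0)$.

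In the first block, use the biases to make $v$ and $\Delta$ constant and equal to one. Take $U_Bv=U_Cv=1$ and $\lambda=1/T$. The state is then $\tau(s)=1-e^{-s/T}$, which we write to the third coordinate. After normalization, the second block receives
$$\nu(s)\,(1,u(s),\tau(s),0).$$
Since $u(s)^2=1$, the factor $\nu(s)$ does not depend on the input. It lies between two positive constants.

Let $s_0=T-t$ and $\tau_*=(\tau(s_0)+\tau(s_0+1))/2$. In the second block arrange
$$v=\big(1,\ \mathrm{SiLU}(\nu(\tau_*-\tau)),\ \mathrm{SiLU}(\nu u),\ \mathrm{SiLU}(-\nu u)\big).$$
The coordinate $v_2(s)$ has modulus $\Omega(1/T)$. It is positive for $s\le s_0$ and negative for $s_0<s\le T$.

Set $U_Bv=U_Cv=v_1$, $\lambda=1$ and $\Delta_3=\Delta_4=\mathrm{softplus}(T^2v_2)$. In these two channels $a(s_0)\le e^{-\Omega(T)}$, while $1-a(s)\le e^{-\Omega(T)}$ for $s>s_0$. Since $\mathrm{SiLU}(z)-\mathrm{SiLU}(-z)=z$,
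$$o_3(T)-o_4(T)=\nu(s_0)u(s_0)+O(e^{-\Omega(T)}).$$
Write this to the fourth coordinate. Up to an error $e^{-\Omega(T)}$, the final normalization multiplies it by a number that is bounded below and independent of the input. A readout of constant norm therefore recovers $u(s_0)$. The only weights not bounded by a constant are the two equal to $T^2$. ∎

### B.4 Proof of Theorem 2

For either loss,
$$\ell\ge\ell_*-2|\mathbb E[yg]|, \tag{6}$$
because $(y-g)^2\ge g^2-2yg$ and $\ln(1+e^{-gy})\ge\ln2-gy/2$.

**Part (a).** Consider the ball of radius $\varrho=t^{2\kappa}$ around $\Theta_0$. In it the weights have norm at most $2t^{2\kappa}$. By Lemma 4 and (2), if $\kappa<1/4$ is small enough and $t$ is large, then $\Gamma\le K\le t^{1/4}$ throughout the ball.

On the filtering task, $\mathbb E[yg]=\gamma\sum_kh(k)\rho(k)$, where $\rho$ is the linear response of $y/\gamma$. All $k\in[t,2t]$ satisfy the hypothesis of Theorem 1. Integrating its bound against $|\nu|$ gives
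$$|\mathbb E[yg]|\le\gamma\,t^2(L+2)\,\Gamma\exp\Big(-\frac{\theta_0^2\,t}{160K}\Big). \tag{7}$$
The right-hand side is $\exp(-\Omega(t^{1/4}))$.

On the copy task, let $g^\sharp$ be the label produced by $h^\sharp$. By (3) and (4), $g^\sharp=(1-q(0))(g-\xi)$. Taking unmarked expectations under the uniform distribution,
$$\mathbb E_{\mu_t}[yg]=\mathbb E[y(g-\psi)]=\frac{\mathbb E[yg^\sharp]}{1-q(0)}+\mathbb E[y(\xi-\psi)].$$
The first term is at most twice the bound in (7). For the second, the squared coefficients of $\xi$ sum to at most $t^{-1/4}$. Hoeffding's inequality gives $\Pr(|\xi|>1/2)\le2e^{-t^{1/4}/8}$. Using $|y|\le\gamma\Gamma$ and Cauchy–Schwarz, the second term is at most $2\gamma\Gamma e^{-t^{1/4}/16}$ in modulus.

On both tasks, (6) now gives $\ell\ge\ell_*-\delta$ throughout the ball, with $\delta=\exp(-t^\kappa)$. Apply Lemma 5 with $M\le t^{2\kappa}$. It requires a radius of $O(t^{3\kappa/2})$, which is less than $\varrho$ for large $t$. All iterates with $i\le1/\delta$ therefore lie in the ball, which proves (a).

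**Part (b).** Take $\varrho=14$. In this ball $\Gamma=O(1)$ and $K=O((\ln t)^L)$. The quantity $\theta_0^2t/(\ln t)^L$ is at least $\sqrt t/(\ln t)^L$, so it dominates the logarithm of the prefactor in (7). Hence $\ell\ge\ell_*-\delta$ in the ball, with $\delta=\exp(-\kappa'\theta_0^2t/(\ln t)^L)$ for a constant $\kappa'>0$.

Since $r_0=0$, we have $\ell(\Theta_0)=\ell_*\le1$. In Lemma 5 this means $M=1$ and $E_0=2\delta$. The required radius is $10+4\sqrt{\ln2}<14$, which proves (b). ∎

### B.5 Proof of Proposition 2

Let $F$ be the unitary matrix with entries $T^{-1/2}e^{2\pi\mathrm ijk/T}$, and let $G=\mathrm{diag}(k/T)_{0\le k<T}$. The impulse response of the SSM is
$$H=\Re\sum_{p\ge0}\frac1{p!}\,e^{-G}G^pF\,(C\odot B\odot\alpha^{\odot p}). \tag{8}$$
On both tasks $\ell=(H-h)^\top\Sigma(H-h)$, where $\|h\|_2\le1$ and the second moment matrix $\Sigma$ of the input has eigenvalues in $[\frac12,\frac32]$.

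Since $\|x\odot x'\|_2\le\|x\|_2\|x'\|_2$, equation (8) bounds $H$ and its first two derivatives by absolute constants on the unit ball around $\Theta_0$. The same then holds for $\nabla\ell$ and $\nabla^2\ell$. For a small absolute $\eta$, a step from within distance $1/10$ of $\Theta_0$ therefore stays in the unit ball and lowers the loss by at least $\frac\eta2\|\nabla\ell\|_2^2$.

Within distance $1/10$, the real-linear map $C\mapsto H$ differs from $C\mapsto200\,\Re(e^{-G}FC)$ by at most $200.1e^{0.1}-200<22$ in operator norm. The adjoint of the latter map expands norms by at least $200/e>73$. Hence
$$\|\nabla\ell\|_2^2\ge4\cdot50^2\,\|\Sigma(H-h)\|_2^2\ge5000\,\ell.$$

Write $\ell_i=\ell(\Theta_i)$. As long as $\Theta_i$ is within distance $1/10$ of $\Theta_0$, we obtain
$$\ell_{i+1}\le(1-2500\eta)\ell_i,\qquad \|\Theta_{i+1}-\Theta_i\|_2\le\frac{\ell_i-\ell_{i+1}}{35\sqrt{\ell_i}}\le\frac2{35}\big(\sqrt{\ell_i}-\sqrt{\ell_{i+1}}\big).$$
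(If $\ell_i=0$, the iteration has stopped.) Since $\ell_0\le3/2$, the steps have total length less than $1/10$. By induction, these estimates hold for all $i$. In particular $|\alpha_j|<1$, so the eigenvalues stay inside the unit disc. ∎

## C Auxiliary Lemmas

**Lemma 4.** *If a Mamba network has weights of norm at most $R\ge1$, then $y/\gamma$ is the output of a real selective network of depth $L$, width $2d^3$, window $Lw_0$ and gain $(2dR)^{O(1)}$. The implied constant does not depend on $n$, $\lambda$, $\beta$ or the input length.*

*Proof.* Use the embedding $(u(s),1)$, padded with zeros. Multiplication by its second coordinate reproduces the zero padding of the convolutions.

For each block and each $(c,c',c'')\in[d]^3$, form a channel with input $v_{c''}v_c$ and with
$$p=\ln\frac{\Delta_c}{\mathrm{softplus}(\beta_c)},\qquad\text{rates }\lambda_{cj}\,\mathrm{softplus}(\beta_c),\qquad\omega_j=(U_C)_{jc'}(U_B)_{jc''}.$$
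Cauchy–Schwarz gives $\sum_j|\omega_j|\le R^2$. If $o_{cc'c''}$ is the output of this channel, then
$$\sum_j(U_Cv)_jx_{cj}=\sum_{c',c''}v_{c'}\,o_{cc'c''}.$$
A readout from the states takes $d^2$ further channels, with $\omega_j=r_{cj}(U_B)_{jc''}$.

Each function required by Definition 1 is now a composition of $O(L)$ maps between spaces of dimension polynomial in $d$. Each map is affine with coefficients bounded by $R$, or acts on groups of coordinates by multiplication, SiLU, $\mathcal N$, or
$$z\mapsto\ln\mathrm{softplus}(z+\beta)-\ln\mathrm{softplus}(\beta).$$
Around a real argument bounded by $Y\ge1$, each such map is holomorphic on a polydisc of radius $(2dRY)^{-O(1)}$, and bounded there by $(2dRY)^{O(1)}$. This is immediate for affine maps, products and SiLU. For $\mathcal N$, a radius of $\min\{1,\epsilon_0/(6Y)\}$ keeps the real part of the radicand at least $\epsilon_0/2$.

For the last map we need uniformity in $\beta$. Let $\varsigma(x)=1/(1+e^{-x})$, and note that $\varsigma\le\mathrm{softplus}$ on $\mathbb R$. Thus $\ln\mathrm{softplus}$ is $1$-Lipschitz on $\mathbb R$. For real $x$ and complex $|z|\le1/5$,
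$$|\mathrm{softplus}(x+z)-\mathrm{softplus}(x)|=\big|\ln\big(1+\varsigma(x)(e^z-1)\big)\big|\le\tfrac12\,\mathrm{softplus}(x).$$
So $\ln\mathrm{softplus}$ is holomorphic on this disc, where it differs from its central value by at most $1$.

By Cauchy's estimate, each map has a Lipschitz constant $(2dRY)^{O(1)}$ on the polydisc of half the radius. The stated bounds are therefore preserved under a constant number of compositions. Finally, (1) bounds each state by the supremum of its input. By induction over the layers, all contexts that occur are bounded by $(2dR)^{O(1)}$, and the gain bound follows. ∎

**Lemma 5.** *Let $\ell\ge0$ be differentiable, convex in $r$, and equal to $\ell_*$ whenever $r=0$. Let $\delta\in(0,1]$, and suppose $\ell\ge\ell_*-\delta$ on the closed ball of radius $\varrho$ around $\Theta_0$. Put*
$$M=\max\{1,\|r_0\|_2^2,\ell(\Theta_0)\},\qquad E_0=\ell(\Theta_0)-\ell_*+2\delta.$$
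*If $\varrho\ge\sqrt M\,\big(10+4\sqrt{\ln(E_0/\delta)}\big)$, then every stable descent from $\Theta_0$ lies in the ball for all $i\le1/\delta$.*

*Proof.* Suppose $\Theta_0,\dots,\Theta_i$ lie in the ball and $i\le1/\delta$. We show that $\Theta_{i+1}$ does too. Write $\ell_j=\ell(\Theta_j)$ and $E_j=\ell_j-\ell_*+2\delta$, so that
$$3M\ge E_0\ge\dots\ge E_i\ge\delta.$$

Convexity gives $\langle r_j,\nabla_r\ell(\Theta_j)\rangle\ge\ell_j-\ell_*$. Together with Definition 2, this yields
$$\|r_{j+1}\|_2^2\le\|r_j\|_2^2-2\eta_j(\ell_j-\ell_*)+2\eta_j(\ell_j-\ell_{j+1})=\|r_j\|_2^2-2\eta_jE_{j+1}+4\eta_j\delta.$$
Summing over $j<i$ gives $2\sum_{j<i}\eta_jE_{j+1}\le5M$.

Step $j<i$ has length at most $\sqrt{2\eta_j(E_j-E_{j+1})}$. Consider first the steps with $E_{j+1}\ge E_j/2$. By Cauchy–Schwarz, with both sums taken over these steps, their total length is at most
$$\Big(\sum2\eta_jE_j\Big)^{1/2}\Big(\sum\frac{E_j-E_{j+1}}{E_j}\Big)^{1/2}\le\sqrt{10M\ln(E_0/\delta)}.$$
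Each of the other steps at least halves $E_j$, so their total length is at most $\sqrt{6M}\sum_{k\ge0}2^{-k/2}<8.4\sqrt M$.

Finally, since $\ell\ge0$, the step from $\Theta_i$ to $\Theta_{i+1}$ has length at most $\sqrt{2\ell_i}\le\sqrt{2M}$. The three bounds sum to at most $\varrho$. ∎
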